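\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Unique continuation and time optimal control for the heat equation\\ with large potentials of Hardy type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation in a bounded $C^2$ domain of $\R^n$, $n\geq3$, with a real time-independent potential in weak $L^{n/2}$, or more generally in the scale-invariant Morrey class of exponent $p>n/2-1/4$. The norm of the potential may be arbitrarily large, and its singularities may be dense. We assume a Hardy inequality with a remainder. It holds whenever the form bound is less than one, and also for every rearrangement of the critical inverse-square potential. Under these assumptions, the stationary equation has the unique continuation property from sets of positive measure, the heat equation is null-controllable from every space-time set of positive measure, and the time optimal control is unique and bang-bang. The Hardy inequality thus replaces, for these properties, the smallness condition in the unique continuation theorems of Stein and Chanillo--Sawyer. The proof uses a Carleman weight generated by the potential itself and a minimum modulus estimate of $\cos\pi\rho$ type.
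\end{abstract}

\section{Introduction and the main results}

Let $\Omega\subset\R^n$ ($n\geq3$) be a bounded connected open set with $C^2$ boundary, and let $V:\Omega\to\R$ be measurable and extended by zero outside $\Omega$. This paper concerns the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_ty-\Delta y-V(x)y=0&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
In the model case $V=\mu|x|^{-2}$, $0\in\Omega$, the equation is well posed exactly when Hardy's inequality holds, that is, when $\mu\leq\mu^*=(n-2)^2/4$ (see \cite{BG,VZ}). It is null-controllable in the same range. We ask whether this coincidence depends on the shape of the potential, or only on its scaling and on Hardy's inequality. Write
$$\fa(\phi)=\int_\Omega\big(|\nabla\phi|^2-V\phi^2\big)\dd x.$$
We make two assumptions.
\begin{description}
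\item[(A1)] There are $p\in(\frac n2-\frac14,\frac n2)$ and $K>0$ such that, for all balls,
$$\int_{B_r(x)}|V|^p\leq Kr^{n-2p}.$$
\item[(A2)] For each $s\in(2,\frac{2n}{n-2})$ there is $K_s>0$ such that, for all balls,
$$\|\phi\|_{L^s}^2\leq K_s\,r^{2-n+2n/s}\,\fa(\phi),\qquad\forall\phi\in C_c^\infty(\Omega\cap B_r(x)).$$
\end{description}
No constant is required to be small. Every $V$ in the weak space $L^{n/2,\infty}$ satisfies (A1). Assumption (A2) is Hardy's inequality with a remainder, and it holds in the following cases.
\begin{itemize}
\item $\int V\phi^2\leq\beta\int|\nabla\phi|^2$ for some $\beta<1$, by Sobolev's inequality. This includes every $V\leq0$.
\item $|\{V>t\}|\leq|\{x\in\R^n:\mu^*|x|^{-2}>t\}|$ for all $t>0$, by symmetrization and the improved Hardy inequality of Brezis and V\'azquez \cite[Section 4]{BV}.
\end{itemize}
Both assumptions are preserved, with their constants, by convex combinations. They therefore allow $V=\sum_j\mu_j|x-a_j|^{-2}$ with arbitrary points $a_j$, provided $\sum|\mu_j|<\infty$ and $\sum\mu_j^+\leq\mu^*$. They also allow $V=-\mu\dist(x,\Sigma)^{-2}$ for a self-similar Cantor set $\Sigma$ of dimension less than $1/2$, and
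\begin{equation}\label{dense}
V(x)=-\mu\sup_j\frac{\chi_{B_{r_j}(a_j)}(x)}{|x-a_j|^2},
\end{equation}
where the $a_j$ are distinct and dense in $\Omega$, and $r_j\to0$ fast enough. In the last two examples $\mu>0$ is arbitrary. We denote by $H_V$ the completion of $C_c^\infty(\Omega)$ for the norm $\fa^{1/2}$, and by $A=-\Delta-V$ the associated self-adjoint operator (see Subsection \ref{class}). The solution of \eqref{eq} is $y(t)=e^{-tA}y_0$.

Null-controllability in the model case is due to Vancostenoble and Zuazua \cite{VZ1} for controls surrounding the pole, and to Ervedoza \cite{E} for any open control region. Boundary singularities are treated in \cite{Ca,BZ}. These proofs use the explicit form of the potential. For potentials without structure, Le Balc'h and Thabouti \cite{LT} obtain null-controllability from open sets when $V\in L^q$ with $q>(n+1)/2$. That class contains no inverse-square singularity.

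At the inverse-square scaling, unique continuation is already an obstacle. It holds for $V\in L^{n/2}$ \cite{JK}. The extensions to weak $L^{n/2}$ (Stein's appendix to \cite{JK}), to Morrey classes \cite{CS} and to classes of form-bounded potentials \cite{KS} all require a locally small norm. For strong unique continuation in weak $L^{n/2}$, smallness cannot simply be deleted \cite{Wo}. When $\mu$ is large, the potential \eqref{dense} is small on no open set.

We now formulate the control problem. Let $\omega\subset\Omega$ have positive measure, let $M>0$ and $y_0\in L^2(\Omega)\setminus\{0\}$, and put
$$\mathcal U^M=\{f\in L^\infty(\Omega\times\R^+):|f|\leq M\text{ a.e.}\}.$$
Let $y(\cdot\,;\chi_\omega f)$ solve \eqref{eq} with right-hand side $\chi_\omega f$. The time optimal control problem is
$$(TP)^M:\qquad T^*=\inf\{t>0:\ y(t;\chi_\omega f)=0\text{ for some }f\in\mathcal U^M\}.$$

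\begin{Theorem}\label{ITP}
Assume \textup{(A1)} and \textup{(A2)}. Then $0<T^*<\infty$, and the infimum is attained by a control $f^*$. This control is unique on $\omega\times(0,T^*)$, and $|f^*|=M$ almost everywhere in that set.
\end{Theorem}

For $V=\mu|x|^{-2}$ and open $\omega$, this is the theorem of Lu, Wu and Zhang \cite{LWZ}, who ask about several poles and more general singular potentials. As in \cite{W,PW,AEWZ,LWZ}, the result follows from an observability inequality.

\begin{Theorem}\label{obs}
Assume \textup{(A1)} and \textup{(A2)}. For each $T>0$ and each $\cD\subset\Omega\times(0,T)$ of positive measure, there is $C_{\cD}$ such that every solution of \eqref{eq} satisfies
$$\|y(T)\|_{L^2(\Omega)}\leq C_{\cD}\int_{\cD}|y(x,t)|\dd x\dd t.$$
If $\cD=\omega\times(0,T)$ and $T\leq1$, one can take $C_{\cD}=e^{C/T^2}$ with $C$ independent of $T$.
\end{Theorem}

Observability from measurable sets with bounded potentials is studied in \cite{WZ}, and elliptic propagation of smallness with potentials in Lebesgue spaces in \cite{MZ}. The argument of \cite{LWZ} combines the estimate of \cite{E} with spatial analyticity away from the pole. Neither is available here. Our main step is a three-ball inequality (Theorem \ref{three}), which also yields the following result.

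\begin{Theorem}\label{UC}
Assume \textup{(A1)} and \textup{(A2)}. Let $u\in H^1_{\rm loc}(\Omega)$ or $u\in H_V$, and suppose that $|\Delta u+Vu|\leq\lambda|u|$ for some constant $\lambda$. If $u$ vanishes on a set of positive measure, then $u=0$ in $\Omega$.
\end{Theorem}

The method is to add to a classical Carleman weight a large multiple of the convolution of $|V|^p$ with a smoothed version of $|x|^\alpha$. The added term is subharmonic on every two-dimensional plane, and it is of lower order than the original weight. Where $|V|^p$ has little mass at the scale set by the new weight, the solution is close to a harmonic function. Where it has more mass, the weight has a deep well, and Hardy's inequality bounds the solution in the well by its values on the rim. In neither case can the weighted solution have an interior maximum.

Several ingredients have earlier sources. Weights with many singular points appear in \cite{DF}, and weights adapted to the coefficients in \cite{KT}. The harmonic approximation adapts the restriction argument of \cite{KRS}. The wells come from the averaging proof of the $\cos\pi\rho$ theorem \cite[Chapter 3]{Bo}. The passage to measurable sets follows ideas of \cite{LM,FG}. The last steps use the frequency splitting of \cite{LR} and the telescoping series of \cite{PW,AEWZ}.

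We write $B_r=B_r(0)$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|u\|_E=\|u\|_{L^2(E)}$. A constant is \emph{structural} if it depends only on $n$ and on the data in (A1) and (A2). The letters $c,C$ denote positive constants that may change between occurrences.

Section \ref{sec2} proves the three-ball inequality. Section \ref{sec3} proves Theorems \ref{UC} and \ref{obs}, and Section \ref{sec4} proves Theorem \ref{ITP}. Section \ref{sec5} discusses the assumptions. Two auxiliary lemmas are proved in the Appendix.

\section{A three-ball inequality}\label{sec2}

We first state the inequality. Subsections \ref{harm} and \ref{wells} give the tools for the two cases described above, and Subsection \ref{pf3} combines them.

\subsection{The class of solutions}\label{class}

Put $d=n-2p\in(0,\frac12)$. Since $p>\max\{\frac{2n}{n+2},\frac n3\}$, we can fix $s\in(2,\frac{2n}{n-2})$ such that
\begin{equation}\label{gamma}
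\frac1\gamma:=\frac1p+\frac1s<\min\Big\{1,\frac12+\frac2n\Big\}.
\end{equation}
By (A2), $H_V$ maps continuously into $L^s(\Omega)$. This map is injective, because \eqref{gamma} gives $\fa(u,\phi)=-\int u(\Delta\phi+V\phi)$ for $u\in H_V$ and $\phi\in C_c^\infty(\Omega)$. Hence $\fa$ is a closed form on $H_V$, and $A\geq c>0$.

For $\chi\in C^\infty(\overline\Omega)$ and $u\in C_c^\infty(\Omega)$ we have
\begin{equation}\label{IMS}
\fa(\chi u)=\fa(u,\chi^2u)+\int|\nabla\chi|^2u^2.
\end{equation}
Adding the same identity for $(C-\chi^2)^{1/2}$ and using $\fa\geq0$, we see that multiplication by $\chi$ is bounded on $H_V$. Thus \eqref{IMS} holds on $H_V$. Moreover, the Fefferman--Phong inequality \cite{F} states that (A1) implies $\int|V|\phi^2\leq C\int|\nabla\phi|^2$. Therefore $H_0^1(\Omega)\subset H_V$.

We need solutions with values in $\ell^2$. For open $D\subset\Omega$ and $\lambda\geq0$, let $\cS_\lambda(D)$ be the set of $u\in L^2(D;\ell^2)\cap L^s_{\rm loc}(D;\ell^2)$ such that $\Delta u\in L^1_{\rm loc}(D;\ell^2)$,
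\begin{equation}\label{ineq}
|\Delta u|\leq(|V|+\lambda)|u|,
\end{equation}
and, for all $B_r(x)\subset D$ and $\chi\in C_c^\infty(B_r(x))$,
\begin{equation}\label{cacc}
\|\chi u\|_{L^s}^2\leq K_s\,r^{2-n+2n/s}\int\big(|\nabla\chi|^2+\lambda\chi^2\big)|u|^2.
\end{equation}
Suppose that the components of $u\in L^2(D;\ell^2)$ are locally in $H_V$ and that $|\Delta u+Vu|\leq\lambda|u|$. Then $u\in\cS_\lambda(D)$: apply (A2) and \eqref{IMS} to each component and sum, using Minkowski's inequality.

The change of variables $x\mapsto x_0+Rx$ replaces $V$ by $R^2V(x_0+R\,\cdot)$ and $\lambda$ by $\lambda R^2$. It leaves $K$ and $K_s$ unchanged. We set
$$\Lambda(R)=1+(\lambda R^2)^{2/3}.$$

\begin{Theorem}\label{three}
Assume \textup{(A1)}. Let $0<a<b<1$ and $0<\theta<\log b/\log a$. There is $C$, depending only on $a,b,\theta$ and structural constants, such that every $u\in\cS_\lambda(B_R(x))$ satisfies
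$$\|u\|_{B_{bR}(x)}\leq e^{C\Lambda(R)}\|u\|_{B_{aR}(x)}^\theta\|u\|_{B_R(x)}^{1-\theta}.$$
\end{Theorem}

The exponent can thus be arbitrarily close to the one for harmonic functions. This precision is used twice in Section \ref{sec3}.

\subsection{Comparison with harmonic functions}\label{harm}

The next two lemmas are proved in the Appendix. Harmonic functions may be $\ell^2$-valued.

\begin{Lemma}\label{approx}
There are structural constants $\eps_1$ and $C$ with the following property. Let $k\in\R^n$, $|k|R\geq n$, $0<\eps\leq\eps_1$ and $u\in\cS_\lambda(B_{4R})$. Suppose that
$$|k|^d\int_{B_{4R}}|V|^p\leq\eps^p\qquad\text{and}\qquad\lambda R\leq\eps|k|.$$
Then there is a harmonic function $h$ in $B_R$ such that
$\|e^{k\cdot x}(u-h)\|_{B_R}\leq C\eps\|e^{k\cdot x}u\|_{B_{4R}}$.
\end{Lemma}

By a plane we mean a two-dimensional subspace $\pi\subset\R^n$. For a symmetric matrix $Q$, let $\tr_\pi Q$ be the trace of the quadratic form $Q$ restricted to $\pi$.

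\begin{Lemma}\label{convex}
Given $0<c_1\leq1\leq C_1$, there is $S_0=S_0(n,c_1,C_1)$ such that the following holds for $S\geq S_0$. Let $\varphi\in C^3(B_1)$ satisfy $|\nabla^2\varphi|+|\nabla^3\varphi|\leq C_1S$. Suppose that at each point one of these conditions holds:
\begin{enumerate}
\item[\rm(i)] $\tr_\pi\nabla^2\varphi\geq c_1S$ for all planes $\pi$;
\item[\rm(ii)] $|\nabla\varphi|\geq S^2$, and $\tr_\pi\nabla^2\varphi\geq c_1S$ for all planes $\pi$ containing $\nabla\varphi$.
\end{enumerate}
Then every harmonic function $h$ in $B_1$ satisfies
$\|e^\varphi h\|_{B_{1/4}}\leq e^{-c_1S/50}\|e^\varphi h\|_{B_1}$.
\end{Lemma}

\subsection{A minimum modulus estimate}\label{wells}

Fix $\alpha\in(0,1-2d)$.

\begin{Lemma}\label{well}
There are structural constants $\kappa$ and $m_0$ with the following property. Let $\nu$ be a compactly supported positive measure with $\nu(B_t(x))\leq Kt^d$ for all balls, and set $\Psi(x)=\int\langle x-z\rangle^\alpha\dd\nu(z)$. If $m\geq m_0$ and $\nu(B_4)\geq m^{-1/2}$, then there is $\rho\in[1,m^\kappa]$ such that
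$$\Psi(x)\geq1+\sup_{B_1}\Psi\qquad\text{whenever }\rho\leq|x|\leq\rho+1.$$
\end{Lemma}

\begin{proof}
Since $\alpha+d<1$, summation over dyadic annuli gives $|\nabla\Psi|\leq C$. Likewise, $0\leq\langle z\rangle^\alpha-|z|^\alpha\leq C\langle z\rangle^{\alpha-2}$ gives $\Psi(0)\leq\int|z|^\alpha\dd\nu+C$. Consequently
$$\min_{|x|=\rho}\Psi(x)-\Psi(0)\geq J(\rho)-C,\qquad J(\rho):=\int\big(\big|\rho-|z|\big|^\alpha-|z|^\alpha\big)\dd\nu(z).$$
It suffices to find $\rho\in[1,m^\kappa]$ at which $J$ exceeds a given structural constant $C'$.

Let $\beta=(1+\alpha)/2$. Integration by parts yields
$$\int_0^\infty\big(|\rho-1|^\alpha-1\big)\frac{\dd\rho}{\rho^{1+\beta}}=\frac\alpha\beta\Big(\int_1^\infty\frac{(\rho-1)^{\alpha-1}}{\rho^\beta}\dd\rho-\int_0^1\frac{(1-\rho)^{\alpha-1}}{\rho^\beta}\dd\rho\Big)=0,$$
where the last equality follows by substituting $1/\rho$ for $\rho$. By scaling, $(|\rho-t|^\alpha-t^\alpha)\rho^{-1-\beta}$ has integral zero for every $t>0$. It is negative for $\rho<2t$ and positive for $\rho>2t$. Its integral over $(\rho_0,\infty)$ is therefore nonnegative for every $\rho_0>0$, and it is at least $c\rho_0^{\alpha-\beta}$ if $\rho_0\geq4t$. Taking $\rho_0=m^{1/\alpha}\geq16$, we obtain
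\begin{equation}\label{mellin}
\int_{\rho_0}^\infty J(\rho)\frac{\dd\rho}{\rho^{1+\beta}}\geq c\,\nu(B_4)\rho_0^{\alpha-\beta}\geq c\,m^{1/2}\rho_0^{-\beta}.
\end{equation}

On the other hand, $J(\rho)\leq\rho^\alpha\nu(B_{\rho/2})\leq K\rho^{\alpha+d}$, and $\beta-\alpha-d>0$. Put $\kappa=\beta/(\alpha(\beta-\alpha-d))$. If $J\leq C'$ on $[\rho_0,m^\kappa]$, the integral in \eqref{mellin} is at most
$$C\rho_0^{-\beta}+Cm^{-\kappa(\beta-\alpha-d)}=2C\rho_0^{-\beta}.$$
This is impossible for large $m$.
\end{proof}

\subsection{Proof of Theorem \ref{three}}\label{pf3}

By scaling we work in $B_1$.

\medskip\noindent\textbf{Step 1: The weight.} Fix small $\sigma,\delta>0$, and let $\varphi_0(x)=(|x|^{-\sigma}-1)/\sigma$. In $B_1\setminus\{0\}$ we have $|\nabla\varphi_0|\geq1$ and
\begin{equation}\label{phi0}
\tr_\pi\nabla^2\varphi_0=\sigma|x|^{-\sigma-2}\geq\sigma\qquad\text{if }\nabla\varphi_0\in\pi.
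\end{equation}
We shall fix, in this order, a small $\eta$, a large $S$, a small $\eps$ and a large $m$. We then take
\begin{equation}\label{tau}
\tau\geq C_*(1+\lambda^{2/3}),\qquad r=m^{-\kappa}\tau^{-1},
\end{equation}
with $C_*$ large in terms of all previous choices. Constants may depend on $a,\sigma,\delta$. They do not depend on $\eta,S,\eps,m$ unless this is shown by a subscript, and they never depend on $\tau$, $\lambda$ or $u$.

Let $\dd\nu=r^{-d}\chi_{B_1}|V|^p\dd z$, so that $\nu(B_t(x))\leq K(t/r)^d$. For $t\geq0$ define
\begin{align*}
\psi_t(x)&=mr^{-\alpha}\int\big(r^2+t^2+|x-z|^2\big)^{\alpha/2}\dd\nu(z),\\
H_t(x)&=mr^{-\alpha}\int\big(r^2+t^2+|x-z|^2\big)^{\alpha/2-1}\dd\nu(z).
\end{align*}
Our weight is
$$\varphi=\tau\varphi_0+\psi_0.$$
The Hessian of $\langle x\rangle^\alpha$ has the tangential eigenvalue $\alpha\langle x\rangle^{\alpha-2}$ and the smaller radial eigenvalue $\alpha\langle x\rangle^{\alpha-4}(1+(\alpha-1)|x|^2)$. Their sum is at least $\alpha^2\langle x\rangle^{\alpha-2}$. Hence
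\begin{equation}\label{hess}
\tr_\pi\nabla^2\psi_t\geq\alpha^2H_t\ \text{ for all }\pi,\qquad|\nabla^2\psi_t|+t|\nabla^3\psi_t|\leq CH_t.
\end{equation}
Summation over dyadic annuli gives, in $B_1$,
\begin{equation}\label{size}
0\leq\psi_0\leq Cmr^{-\alpha-d},\qquad|\nabla\psi_t|\leq C\frac mr\Big(1+\frac tr\Big)^{\alpha+d-1},\qquad H_t\leq C\frac m{r^2}.
\end{equation}
In particular, $\psi_0\leq C_m\tau^{\alpha+d}=o(\tau)$.

\medskip\noindent\textbf{Step 2: The local scale.} As functions of $t$, $H_t$ is nonincreasing and $t^{2-\alpha}H_t$ is nondecreasing. There is thus a unique $\ell(x)>0$ with
$$\ell(x)^2\big(\tau+H_{\ell(x)}(x)\big)=S.$$
By \eqref{size},
\begin{equation}\label{ell}
c\,m^{-1/2}r\leq\ell(x)\leq(S/\tau)^{1/2}.
\end{equation}
If $|x'-x|\leq4t$, then $H_t(x')$ and $H_t(x)$ are comparable. Since $t^{2-\alpha}(\tau+H_t(x'))$ increases with $t$, it follows that
\begin{equation}\label{slow}
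c\,\ell(x)\leq\ell(x')\leq C\ell(x)\qquad\text{if }|x'-x|\leq4\ell(x).
\end{equation}
Define
$$X(x)=\|e^\varphi u\|_{B_{\ell(x)/4}(x)},\qquad X^*=\sup\{X(x):a-2\delta\leq|x|\leq1-\delta\}<\infty.$$
We claim that
\begin{equation}\label{claim}
X(x)\leq\tfrac12X^*\qquad\text{if }a-\delta\leq|x|\leq1-2\delta.
\end{equation}
Fix such an $x$ and write $\ell=\ell(x)$. For large $C_*$, all the balls used below have radius less than $\delta/4$.

\medskip\noindent\textbf{Step 3: The case $\nu(B_{4\ell}(x))\leq m^{-1/2}$.} We smooth the weight by setting $\varphi^*=\tau\varphi_0+\psi_{\eta\ell}$. For $t\leq\ell$ we have $0\leq\partial_t\psi_t=\alpha tH_t\leq\alpha t^{\alpha-1}\ell^{2-\alpha}H_\ell$. Together with \eqref{hess}, this shows that on $B_{4\ell}(x)$
\begin{equation}\label{smooth}
0\leq\varphi^*-\varphi\leq C\eta^\alpha S,\qquad\ell^2|\nabla^2\varphi^*|+\ell^3|\nabla^3\varphi^*|\leq C_\eta S.
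\end{equation}
On the same ball, $\tr_\pi\nabla^2\psi_{\eta\ell}\geq cH_\ell(x)$ for all $\pi$.

We check that $\varphi^*(x+\ell\,\cdot)$ satisfies the hypotheses of Lemma \ref{convex}, with $c_1$ independent of $\eta$. If $H_\ell(x)\geq C_2\tau$ for a large constant $C_2$, then $\tr_\pi\nabla^2\varphi^*\geq cH_\ell(x)-C\tau\geq cS/\ell^2$. This is condition (i). Otherwise $\tau\ell^2\geq cS$, so $\ell/r\geq c\tau^{1/2}$. By \eqref{size}, $|\nabla\psi_{\eta\ell}|=o(\tau)$ uniformly as $\tau\to\infty$. The direction of $\nabla\varphi^*$ is then close to that of $\nabla\varphi_0$. By \eqref{phi0}, $\tr_\pi\nabla^2\varphi^*\geq\sigma\tau/2\geq cS/\ell^2$ whenever $\nabla\varphi^*\in\pi$. Also $\ell|\nabla\varphi^*|\geq c\tau^{1/2}\geq S^2$. This is condition (ii).

Fix $\eta$ so that $C\eta^\alpha\leq c_1/100$ in \eqref{smooth}. For large $S$, every harmonic function $h$ in $B_\ell(x)$ then satisfies
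\begin{equation}\label{hdecay}
\|e^\varphi h\|_{B_{\ell/4}(x)}\leq e^{-c_1S/100}\|e^\varphi h\|_{B_\ell(x)}.
\end{equation}

Next let $k=\nabla\varphi^*(x)$ if this vector has length at least $n/\ell$. Otherwise let $k$ be any vector of length $n/\ell$. By \eqref{smooth},
\begin{equation}\label{affine}
|\varphi(z)-\varphi(x)-k\cdot(z-x)|\leq C_\eta S\qquad\text{for }z\in B_{4\ell}(x).
\end{equation}
From \eqref{size} and \eqref{ell} we get $|k|\leq Cm/r$. Hence
$$|k|^d\int_{B_{4\ell}(x)}|V|^p=(|k|r)^d\,\nu(B_{4\ell}(x))\leq Cm^{d-1/2}\leq\eps^p$$
when $m$ is large.

We also have $|k|\geq c_{\eta,m}\tau$. Indeed, if $\ell\geq C_{\eta,m}r$, then \eqref{size} gives $|\nabla\psi_{\eta\ell}|\leq\tau/2$, and so $|k|\geq\tau/2$. In the opposite case we use $|k|\geq1/\ell$. Thus $\lambda\ell/|k|\leq C_{\eta,m,S}\lambda\tau^{-3/2}\leq\eps$ by \eqref{tau}.

Lemma \ref{approx} and \eqref{affine} now provide a harmonic $h$ with
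$$\|e^\varphi(u-h)\|_{B_\ell(x)}\leq\eps e^{C_\eta S}\|e^\varphi u\|_{B_{4\ell}(x)}.$$
By \eqref{slow} and a covering, $\|e^\varphi u\|_{B_{4\ell}(x)}\leq CX^*$. Combining these estimates with \eqref{hdecay}, we find
$$X(x)\leq C\big(e^{-c_1S/100}+\eps e^{C_\eta S}\big)X^*.$$
We choose $S$, and then $\eps$, so that \eqref{claim} holds.

\medskip\noindent\textbf{Step 4: The case $\nu(B_{4\ell}(x))>m^{-1/2}$.} If $\ell\geq r$, then
$$S\geq\ell^2H_\ell(x)\geq cm\,\nu(B_{4\ell}(x))\geq cm^{1/2},$$
which is false for large $m$. So $\ell<r$ and $\nu(B_{4r}(x))\geq m^{-1/2}$. We apply Lemma \ref{well} in the variable $(z-x)/r$. It gives $\rho\in[1,m^\kappa]$ such that
$$\psi_0\geq m+\sup_{B_r(x)}\psi_0\qquad\text{on }\mathcal R:=B_{(\rho+1)r}(x)\setminus B_{\rho r}(x).$$
Since $\rho r\leq1/\tau$, the function $\tau\varphi_0$ oscillates by at most $C$ on $B_{(\rho+1)r}(x)$.

Take $\chi\in C_c^\infty(B_{(\rho+1)r}(x))$ equal to $1$ on $B_{\rho r}(x)$, with $|\nabla\chi|\leq2/r$. By \eqref{cacc} and H\"older's inequality,
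$$\int\chi^2|u|^2\leq C\rho^2\|u\|_{\mathcal R}^2+C\lambda\tau^{-2}\int\chi^2|u|^2.$$
The last term is absorbed, by \eqref{tau}. Therefore $X(x)\leq Cm^\kappa e^{-m}\|e^\varphi u\|_{\mathcal R}$. By \eqref{ell}, $\mathcal R$ is covered by at most $Cm^{n(\kappa+1/2)}$ balls $B_{\ell(x')/4}(x')$ with $x'\in\mathcal R$. Thus $X(x)\leq Cm^Ce^{-m}X^*$, and \eqref{claim} holds for large $m$.

\medskip\noindent\textbf{Step 5: Conclusion.} By \eqref{claim}, the supremum $X^*$ may be taken over the two layers $a-2\delta\leq|x|\leq a-\delta$ and $1-2\delta\leq|x|\leq1-\delta$. Regarding $\varphi_0$ as a function of $|x|$, and using $0\leq\psi_0=o(\tau)$, we get
$$X^*\leq e^{\delta\tau}\big(e^{\tau\varphi_0(a-3\delta)}\|u\|_{B_a}+e^{\tau\varphi_0(1-3\delta)}\|u\|_{B_1}\big).$$
A covering based on \eqref{ell} gives $e^{\tau\varphi_0(b)}\|u\|_{B_b\setminus B_a}\leq C_m\tau^nX^*$. Hence, for all $\tau$ as in \eqref{tau},
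$$\|u\|_{B_b}\leq2e^{P_1\tau}\|u\|_{B_a}+e^{-P_2\tau}\|u\|_{B_1},$$
where
$$P_1=\varphi_0(a-3\delta)-\varphi_0(b)+2\delta,\qquad P_2=\varphi_0(b)-\varphi_0(1-3\delta)-2\delta.$$
As $\sigma,\delta\to0$, the ratio $P_2/(P_1+P_2)$ tends to $\log b/\log a$. We may therefore suppose that it exceeds $\theta$. If $\|u\|_{B_a}=0$, let $\tau\to\infty$. Otherwise take
$$\tau=C_*(1+\lambda^{2/3})+\frac1{P_1+P_2}\log\frac{\|u\|_{B_1}}{\|u\|_{B_a}}.$$
The theorem follows.\qed

\section{Observability inequality from measurable subsets}\label{sec3}

We pass from balls to measurable sets, then to the whole of $\Omega$, and finally to the heat equation.

\subsection{Propagation of smallness}

\begin{Lemma}\label{remez}
There are structural constants $\eps_0,\theta\in(0,1)$ and $C$ such that, if $u\in\cS_\lambda(B_{3R})$, $E\subset B_R$ and $|B_R\setminus E|\leq\eps_0|B_R|$, then
$$\|u\|_{B_R}\leq e^{C\Lambda(R)}\|u\|_E^\theta\|u\|_{B_{3R}}^{1-\theta}.$$
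\end{Lemma}

\begin{proof}
We may assume that $R=1$ and $u\neq0$. By Theorem \ref{three}, $u$ vanishes on no ball. For $B_{10t}(x)\subset B_3$ put
$$N(x,t)=\log\big(\|u\|_{B_{10t}(x)}/\|u\|_{B_t(x)}\big).$$
Apply Theorem \ref{three} with radii $t/10,t,10t$ and exponent close to $1/2$. For every $\eps>0$ it gives $N(x,t/10)\leq(1+\eps)N(x,t)+C_\eps\Lambda(t)$. Thus, for each integer $J\geq1$,
\begin{equation}\label{mono}
N(x,10^{-j}t)\leq2N(x,t)+C_J\Lambda(t),\qquad0\leq j\leq J.
\end{equation}
The radii $t/10,3t,8t$ give a structural $C_0\geq1$ with
\begin{equation}\label{centre}
N(x,t/10)\leq C_0\big(N(z,t)+\Lambda(t)\big)\qquad\text{if }|x-z|\leq2t.
\end{equation}

\noindent\textbf{Step 1: $N$ decreases on average.} We show that there are structural $J$ and $C$ such that
\begin{equation}\label{avg}
\frac1{|B_t|}\int_{B_t(z)}N(x,10^{-J}t)\dd x\leq\frac12N(z,t)+C\Lambda(t).
\end{equation}
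Rescale so that $z=0$ and $t=1$. For given $J$, let $N^*=N(0,1)+C'_J\Lambda(1)$, where $C'_J\geq20C_J$ is large. By \eqref{mono} and \eqref{centre},
\begin{equation}\label{upper}
N(x,10^{-j})\leq3C_0N^*\qquad(|x|\leq2,\ 1\leq j\leq J).
\end{equation}
Let $F=\{x\in B_1:N(x,10^{-J})>N^*/4\}$. By \eqref{mono}, $N(x,10^{-j})\geq N^*/10$ for $x\in F$ and $1\leq j\leq J$.

Fix $j_0$ with $10^{j_0}\geq n$. We claim that there is $i\geq j_0+2$, independent of $J$, with the following property. If $j_0\leq j\leq J-i$ and a cube of side $10^{-j}$ is divided into $10^{in}$ equal subcubes, then one of them misses $F$.

Suppose instead that each subcube $Q$ contains a point $x_Q\in F$. Let $x_0\in B_2$ be the centre of the large cube, and set $t'=10^{-j-2}$ and $t''=10^{j_0-j-i}$. Each $Q$ lies in $B_{t''}(x_Q)$, and the balls $B_{10t''}(x_Q)$ have overlap bounded in terms of $n$. For $\rho\leq10t'$, summing over the subcubes that meet $B_\rho(x_0)$ gives
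$$\|u\|_{B_\rho(x_0)}\leq C(n)e^{-N^*/10}\|u\|_{B_{\rho+11t''}(x_0)}\leq e^{-N^*/20}\|u\|_{B_{\rho+11t''}(x_0)}.$$
By iteration, $N(x_0,t')\geq\lfloor9t'/(11t'')\rfloor N^*/20$. For large $i$ this contradicts \eqref{upper}, and the claim follows.

Repeated subdivision now yields $|F|\leq C(1-10^{-in})^{\lfloor(J-j_0)/i\rfloor}$. Fix $J$ so that $|F|\leq|B_1|/(12C_0)$. By \eqref{upper}, the mean of $N(\cdot,10^{-J})$ over $B_1$ is at most $N^*/2$. This proves \eqref{avg}.

\medskip\noindent\textbf{Step 2: Choice of a small ball.} Set
$$\mathcal N=\log\frac{\|u\|_{B_3}}{\|u\|_{B_1}}+\Lambda(1),\qquad t_k=10^{-Jk-1},\qquad I_k=\int_{B_{1/2+2t_k}}N(x,t_k)\dd x.$$
For $|x|\leq0.7$, Theorem \ref{three} with radii $0.1$, $1.7$ and $2.3$ shows that $\|u\|_{B_{t_0}(x)}\geq e^{-C\mathcal N}\|u\|_{B_3}$. In particular $I_0\leq C\mathcal N$. Integrating \eqref{avg} in $z$ gives $I_{k+1}\leq\frac12I_k+C\Lambda(t_k)$, and so
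$$I_k\leq C(2^{-k}\mathcal N+1).$$
By \eqref{mono}, $\log(\|u\|_{B_{t_k}(x)}/\|u\|_{B_{t_{k+1}}(x)})\leq C(N(x,t_k)+\Lambda(t_k))$. Summing over the scales, we obtain
$$\int_{B_{1/2}}\log\frac{\|u\|_{B_3}}{\|u\|_{B_{t_k}(x)}}\dd x\leq C(\mathcal N+k).$$
Fubini's theorem also gives $\int_{B_{1/2}}|B_{t_k}(x)\setminus E|\dd x\leq C\eps_0|B_{t_k}|$.

Take the least $k\geq0$ with $2^k\geq\mathcal N$. Then $\lambda t_k^2\leq1$. By Chebyshev's inequality, there is a ball $B=B_{t_k}(x)$, $|x|<1/2$, such that
$$N(x,t_k)\leq C,\qquad\|u\|_B\geq e^{-C\mathcal N}\|u\|_{B_3},\qquad|B\setminus E|\leq C\eps_0|B|.$$
These constants do not depend on $\eps_0$. By H\"older's inequality and \eqref{cacc},
$$\|u\|_{B\setminus E}\leq C\eps_0^{1/2-1/s}\|u\|_{B_{2t_k}(x)}\leq\tfrac12\|u\|_B$$
if $\eps_0$ is small. Hence $\|u\|_E\geq\frac12e^{-C\mathcal N}\|u\|_{B_3}$, which is the desired estimate.
\end{proof}

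\begin{proof}[\textbf{Proof of Theorem \ref{UC}}]
The function $u$ belongs to $\cS_\lambda(D)$ for every $D\Subset\Omega$. By Lemma \ref{remez}, it vanishes on a small ball about a density point of its zero set. Theorem \ref{three} and the connectedness of $\Omega$ give $u=0$.
\end{proof}

\subsection{An inequality for low frequencies}

Fix a ball $B$ whose concentric triple lies in $\Omega$. Constants may now depend on $\Omega$ and $B$. Let $\Pi_\lambda$ be the spectral projection of $A$ for the interval $[0,\lambda]$.

\begin{Lemma}\label{spectral}
There is $C$ such that, for all $\lambda\geq1$, all $g=\Pi_\lambda g$ and all $E\subset B$ with $|B\setminus E|\leq\eps_0|B|$,
$$\|g\|_\Omega\leq e^{C\lambda^{2/3}}\max_{0\leq k\leq C\lambda^{2/3}}\lambda^{-k}\|A^kg\|_E.$$
\end{Lemma}

\begin{proof}
Let $u=((2\lambda)^{-k}A^kg)_{k\geq0}$, normalized by $\|u\|_\Omega=1$. The sequence $Au$ is $2\lambda$ times a shift of $u$. Thus $|Au|\leq2\lambda|u|$ pointwise, and $u\in\cS_{2\lambda}(\Omega)$. The components of $u$ lie in $H_V$. So \eqref{cacc}, with $2\lambda$ in place of $\lambda$, also holds for balls that cross $\partial\Omega$, when $u$ is extended by zero.

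Write $\delta(x)=\dist(x,\partial\Omega)$. The layer $\{\delta<c_0\lambda^{-1/2}\}$ occupies at most a fraction $Cc_0$ of each ball of radius $\lambda^{-1/2}$. We use \eqref{cacc} and H\"older's inequality on a covering by such balls with bounded overlap. For small $c_0$ this gives
\begin{equation}\label{layer}
\int_{\{\delta\geq c_0\lambda^{-1/2}\}}|u|^2\geq\frac12.
\end{equation}

Put $\Phi(x)=-\log\|u\|_{B_{\delta(x)/2}(x)}\geq0$ and $\Phi_B=-\log\|u\|_B$. Since $\partial\Omega$ is $C^2$, there is $\delta_0>0$ such that every $x$ with $\delta(x)<\delta_0$ has a point $x'$ on the same inner normal with $\delta(x')=16\delta(x)$. We apply Theorem \ref{three} in $B_{\delta(x')}(x')$ with $a=1/2$, $b=31/32$ and $\theta=1/32=16^{-5/4}$. The middle ball contains $B_{\delta(x)/2}(x)$, so
$$\frac{\Phi(x)}{\delta(x)^{5/4}}\geq\frac{\Phi(x')}{\delta(x')^{5/4}}-C\delta(x)^{-5/4}-C\lambda^{2/3}\delta(x)^{1/12}.$$
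Where $\delta\geq\delta_0$, a chain of boundedly many balls gives $\Phi\geq c\Phi_B-C\lambda^{2/3}$. Iterating the preceding inequality and summing two geometric series, we get
$$\Phi(x)\geq\delta(x)^{5/4}\big(c\Phi_B-C\lambda^{2/3}\big)-C\qquad\text{for all }x\in\Omega.$$

Suppose that $\Phi_B\geq L\lambda^{2/3}$ with $L$ large. Then $\Phi\geq cL\lambda^{1/24}-C$ on $\{\delta\geq c_0\lambda^{-1/2}\}$. By a covering, the integral in \eqref{layer} is at most $C\lambda^{n/2}e^{-cL\lambda^{1/24}}$. This contradicts \eqref{layer} for a value of $L$ independent of $\lambda$.

Thus $\|u\|_B\geq e^{-C\lambda^{2/3}}$, and Lemma \ref{remez} gives $\|u\|_E\geq e^{-C\lambda^{2/3}}$. Consequently
$$\|g\|_\Omega\leq e^{C\lambda^{2/3}}\sum_{k\geq0}2^{-k}\lambda^{-k}\|A^kg\|_E.$$
Since $\|A^kg\|_\Omega\leq\lambda^k\|g\|_\Omega$, the terms with $k$ larger than a suitable multiple of $\lambda^{2/3}$ are absorbed by the left-hand side.
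\end{proof}

\subsection{Interpolation inequality}

We use the following estimate from \cite{AE}, which is also stated in \cite{LWZ}. Let $g$ be real-analytic on an interval $I$, with $|g^{(k)}|\leq\mathcal Mk!(\rho|I|)^{-k}$ for all $k\geq0$. If $F\subset I$ and $|F|\geq\rho'|I|>0$, then
\begin{equation}\label{1d}
\sup_I|g|\leq C\mathcal M^{1-\theta}\Big(\frac1{|F|}\int_F|g|\Big)^\theta,
\end{equation}
where $C$ and $\theta\in(0,1)$ depend only on $\rho$ and $\rho'$. We write $\cD_t=\{x:(x,t)\in\cD\}$.

\begin{Lemma}\label{interp}
Let $0\leq t_1<t_2$ and $h=t_2-t_1\leq1$. Suppose that $|B\setminus\cD_t|\leq\eps_0|B|/4$ for all $t$ in a set $F\subset(t_1,t_2)$ with $|F|\geq h/3$. Then every solution of \eqref{eq} satisfies
$$\|y(t_2)\|_\Omega\leq e^{C/h^2}\int_{t_1}^{t_2}\!\int_{\cD_t}|y|\dd x\dd t+e^{-1/h^2}\|y(t_1)\|_\Omega,$$
where $C$ depends only on $\Omega$, $B$ and structural constants.
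\end{Lemma}

\begin{proof}
Assume that $t_1=0$ and $\|y(0)\|_\Omega=1$, and call the double integral $\mathcal O$. The function $y(z)=e^{-zA}y(0)$ is holomorphic for $\operatorname{Re}z>0$, with norm at most $1$. Hence
$$\mathcal M(x)=\frac1h\int_{|z-h|=11h/12}|y(x,z)|\,|\mathrm dz|$$
satisfies $\|\mathcal M\|_\Omega\leq2\pi$. By Cauchy's formula, for almost every $x$ the function $y(x,\cdot)$ is holomorphic and bounded by $C\mathcal M(x)$ in the disc $|z-h|<7h/8$.

Let $F'=F\cap(h/6,h)$, so that $|F'|\geq h/6$, and put $F_x=\{t\in F':(x,t)\in\cD\}$. By Fubini's theorem, $|F_x|\geq|F'|/2$ outside a subset of $B$ of measure at most $\eps_0|B|/2$. Chebyshev's inequality then provides $E\subset B$ with $|B\setminus E|\leq\eps_0|B|$ such that
$$|F_x|\geq h/12,\qquad\mathcal M(x)\leq C,\qquad\int_{F_x}|y(x,t)|\dd t\leq C\mathcal O\qquad(x\in E).$$
For $x\in E$, apply \eqref{1d} on $[h/6,h]$, and then the two-constants theorem in the above disc slit along this segment. We obtain $|y(x,z)|\leq C(\mathcal O/h)^\theta$ for $|z-h|\leq h/2$, with an absolute $\theta\in(0,1)$. Since $A^ky=(-\partial_t)^ky$, Cauchy's estimates give
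$$\|A^ky(h)\|_E\leq C(2k/h)^k(\mathcal O/h)^\theta,$$
with the convention $0^0=1$. By the spectral theorem,
$$\|A^k(I-\Pi_\lambda)y(h)\|_\Omega\leq(2k/h)^ke^{-\lambda h/2}.$$

Take $\lambda=(L/h)^3$. For large $L$ we have $2k/(h\lambda)\leq1$ whenever $k\leq C\lambda^{2/3}$. Lemma \ref{spectral}, applied to $\Pi_\lambda y(h)$, yields
$$\|y(h)\|_\Omega\leq e^{CL^2/h^2}\big(\mathcal O^\theta+e^{-L^3/(2h^2)}\big).$$
Fix $L$ so that the second term contributes at most $\frac12e^{-1/h^2}$. By Young's inequality, the first is at most $e^{C/h^2}\mathcal O+\frac12e^{-1/h^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{obs}}

Near a density point of $\cD$, choose a ball $B$ whose triple lies in $\Omega$ and an interval $I\subset(0,T)$ with $|(B\times I)\setminus\cD|\leq\eps_0|B||I|/8$. Then
$$F=\{t\in(0,T):|B\setminus\cD_t|\leq\eps_0|B|/4\}$$
has positive measure. Let $C$ be the constant of Lemma \ref{interp}, and put $\varrho=(C/(C+1))^{1/2}$.

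By \cite[Proposition 2.1]{PW}, for any ratio in $(0,1)$, and so for $\varrho$, there is a sequence $t_j\in(0,T)$ decreasing to a density point of $F$ such that $h_j=t_j-t_{j+1}$ satisfies
$$h_{j+1}=\varrho h_j,\qquad|F\cap(t_{j+1},t_j)|\geq h_j/3.$$
After discarding finitely many terms, $h_1\leq1$. Since $(C+1)/h_j^2=C/h_{j+1}^2$, Lemma \ref{interp} gives
$$e^{-C/h_j^2}\|y(t_j)\|_\Omega-e^{-C/h_{j+1}^2}\|y(t_{j+1})\|_\Omega\leq\int_{t_{j+1}}^{t_j}\!\int_{\cD_t}|y|\dd x\dd t.$$
We sum over $j\geq1$. As $\|y(t)\|_\Omega$ is nonincreasing, we obtain $\|y(T)\|_\Omega\leq e^{C/h_1^2}\int_{\cD}|y|$.

If $\cD=\omega\times(0,T)$ with $T\leq1$, choose $B$ in terms of $\omega$ alone, so that $F=(0,T)$. Taking $t_j=\varrho^{j-1}T$ gives the stated bound on $C_{\cD}$.\qed

\section{Proof of Theorem \ref{ITP}}\label{sec4}

The remaining arguments are the usual ones (see \cite{W,AEWZ,LWZ}).

\subsection{Controllability from measurable sets}

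\begin{Corollary}\label{control}
Assume \textup{(A1)} and \textup{(A2)}, and let $\cD\subset\Omega\times(0,T)$ have positive measure. There is $C$ such that every $y_0\in L^2(\Omega)$ admits a control $f$ with $\|f\|_{L^\infty}\leq C\|y_0\|_\Omega$ and $y(T;\chi_{\cD}f)=0$.
\end{Corollary}

\begin{proof}
For $w_T\in L^2(\Omega)$, let $w(t)=e^{-(T-t)A}w_T$. Apply Theorem \ref{obs} to the time reflection of $\cD$. It shows that $w|_{\cD}\mapsto-\int_\Omega y_0w(0)$ is a well-defined functional on a subspace of $L^1(\cD)$, of norm at most $C\|y_0\|_\Omega$. By the Hahn--Banach theorem, it is represented by some $f\in L^\infty(\cD)$ with the same bound. Duhamel's formula gives
$$\int_\Omega y(T;\chi_{\cD}f)\,w_T=\int_\Omega y_0w(0)+\int_{\cD}fw=0$$
for every $w_T$.
\end{proof}

\subsection{Existence, bang-bang property and uniqueness}

\noindent\textbf{Step 1: Existence.} Since $A\geq c>0$, the free solution tends to zero. Once it is small enough, Corollary \ref{control} steers it to zero in unit time with a control bounded by $M$. Thus $T^*<\infty$.

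Let $f_j\in\mathcal U^M$ reach zero at times $T_j\to T^*$. A subsequence converges weakly-$*$ to some $f^*\in\mathcal U^M$. Passing to the weak limit in Duhamel's formula gives $y(T^*;\chi_\omega f^*)=0$. As $y_0\neq0$, we have $T^*>0$.

\medskip\noindent\textbf{Step 2: Bang-bang property.} Let $f^*$ be any optimal control, with state $y^*$. If the property fails, there are $\eps,\delta_0>0$ and a set $\cD\subset\omega\times(\delta_0,T^*)$ of positive measure on which $|f^*|\leq M-\eps$.

For $0<\delta<\delta_0$, start from $y_0-y^*(\delta)$ at time $\delta$ and let this state evolve freely until time $\delta_0$. By Corollary \ref{control}, it can then be driven to zero at time $T^*$ by a control $g$ supported in $\cD$, with
$$\|g\|_{L^\infty}\leq C\|y_0-y^*(\delta)\|_\Omega.$$
Here $C$ does not depend on $\delta$, so $|g|\leq\eps$ for small $\delta$. The control $f^*+g$ is bounded by $M$, and it drives the state $y_0$ at time $\delta$ to zero at time $T^*$. After a time translation, this contradicts the definition of $T^*$.

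\medskip\noindent\textbf{Step 3: Uniqueness.} If $f_1$ and $f_2$ are optimal, so is their mean. By Step 2,
$$|f_1-f_2|^2=2f_1^2+2f_2^2-|f_1+f_2|^2=0$$
almost everywhere in $\omega\times(0,T^*)$.\qed

\section{Conclusion}\label{sec5}

Under (A1) and (A2), unique continuation, null-controllability and the bang-bang property do not depend on the location or the shape of the singularities. We close with three remarks on the scope of these results.

\begin{itemize}
\item For $n\geq5$, (A2) cannot be replaced in Theorem \ref{obs} by the bare inequality $\fa\geq0$. Let $0\in\Omega$, let $\delta_j\downarrow0$ rapidly, and put
$$h_j=\delta_j^{(n-4)/2}(\delta_j^2+|x|^2)^{-(n-2)/2},\qquad h=\sum_jh_j,\qquad V=-\frac{\Delta h}h.$$
Since $-\Delta h_j=n(n-2)\delta_j^2(\delta_j^2+|x|^2)^{-2}h_j$, we have $0\leq V\leq n(n-2)/(4|x|^2)$. So (A1) holds. Moreover $\fa(h\chi)=\int h^2|\nabla\chi|^2$ for $\chi\in C_c^\infty(\Omega\setminus\{0\})$, which gives $\fa\geq0$. Let $A$ be the Friedrichs extension.

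Define $R_j$ by $R_j^{n-2}=\delta_j^{(n-4)/2}\delta_{j-1}^{n/2}$. Then $R_{j+1}\ll\delta_j\ll R_j$, and $h\leq C\delta_{j-1}^{-n/2}$ for $|x|\geq R_j$. Cut off $h$ in the shells $R_{j+1}<|x|<2R_{j+1}$ and $R_j<|x|<2R_j$. This produces functions $\phi_j$ with supports shrinking to $0$, with $\|\phi_j\|_\Omega\geq c$, and with
$$\fa(\phi_j)\leq C\big(\delta_{j-1}^{-n}R_j^{n-2}+\delta_j^{-n}R_{j+1}^{n-2}\big)\longrightarrow0.$$
As $\|e^{-tA}\phi_j-\phi_j\|_\Omega^2\leq t\,\fa(\phi_j)$, observability fails in every time from every $\omega$ with $0\notin\overline\omega$.

\item The restriction $p>n/2-1/4$ is the condition $d<1/2$ in Lemma \ref{well}. We do not know whether the theorems extend to the whole range $p>(n-1)/2$ of \cite{CS}. Inverse-square singularities along curves, and time-dependent potentials, are not covered.

\item We do not claim that the cost $e^{C/T^2}$ is optimal. Whether (A1) and (A2) imply the cost $e^{C/T}$, or the Lebeau--Robbiano inequality with constant $e^{C\sqrt\lambda}$, is not settled here.
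\end{itemize}

\section*{Appendix. Proofs of Lemmas \ref{approx} and \ref{convex}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Lemma \ref{approx}}]
After a rotation and a dilation, $k=e_1$ and $R\geq n$. Write $x=(x_1,x')$, and let
$$P=e^{x_1}\Delta e^{-x_1}=\Delta-2\partial_1+1.$$
Let $G$ be the Fourier multiplier with the locally integrable symbol $(1-|\xi|^2-2i\xi_1)^{-1}$. On compactly supported distributions, $PG=GP=I$.

Put $q=2n/(n-2)$, and let $q'$ be its conjugate exponent. With $Q$ running over the unit lattice cubes and $\gamma$ as in \eqref{gamma}, define
$$\|w\|_Y=\Big(\sum_Q\|w\|_{L^2(Q)}^q\Big)^{1/q},\qquad\|f\|_Z=\Big(\sum_Q\|f\|_{L^\gamma(Q)}^{q'}\Big)^{1/q'}.$$

\noindent\textbf{Step 1: An estimate for $G$.} Let $f=f_1+f_2+\dv f_3$, with each $f_i$ supported in $B_{2R}$. We claim that
\begin{equation}\label{G}
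\|Gf\|_Y+R^{-1/2}\|Gf\|_{B_R}\leq C\|f_1\|_Z+CR^{1/2}\big(\|f_2\|_{L^2}+\|f_3\|_{L^2}\big).
\end{equation}
Take $\zeta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. The operator $G(1-\zeta(D))$ has a smooth symbol of order $-2$. It maps $H^{-1}$ into $L^2$, and its kernel is bounded by $C_N|x|^{2-n}\langle x\rangle^{-N}$ for every $N$. By Young's inequality, \eqref{gamma} and $q'<2$, it also maps $Z$ into $L^2$. Since $L^2\subset Y$, this part satisfies \eqref{G}.

For the remaining part, take the Fourier transform in $x'$ and put $\rho=|\xi'|$. Then $P$ becomes $(\partial_1-1-\rho)(\partial_1-1+\rho)$. For $\rho\neq1$, the inverses of the two factors have kernels bounded by $e^{-(1+\rho)|x_1|}$ and $e^{-|1-\rho||x_1|}$. Hence $G$ acts by convolution in $x_1$ with a kernel satisfying
$$|\Gamma(x_1,\xi')|\leq4e^{-|1-\rho||x_1|/2}.$$
The Stein--Tomas theorem in $\R^{n-1}$ (see \cite[Chapter IX]{S}) gives, after scaling,
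$$\|\widehat g\|_{L^2(\{|\xi'|=\rho\})}\leq C\|g\|_{L^{q'}(\R^{n-1})}\qquad(0<\rho\leq3).$$
By Minkowski's inequality it also holds for $\ell^2$-valued $g$. Integrating in $\rho$ and using duality, we see that $\Gamma_{x_1}=\chi_{\{|D'|\leq3\}}\Gamma(x_1,D')$ satisfies
\begin{gather*}
\|\Gamma_{x_1}\|_{L^2\to L^2}\leq C,\qquad\|\Gamma_{x_1}\|_{L^{q'}\to L^q}\leq C\langle x_1\rangle^{-1},\\
\|\Gamma_{x_1}\|_{L^{q'}\to L^2}+\|\Gamma_{x_1}\|_{L^2\to L^q}\leq C\langle x_1\rangle^{-1/2}.
\end{gather*}
Since $q>2$, Young's inequality in $x_1$ shows that $G\chi_{\{|D'|\leq3\}}$ is bounded from $L^{q'}+L^1_{x_1}L^2_{x'}$ to $L^q\cap L^\infty_{x_1}L^2_{x'}$.

The kernel of $\zeta(D)$ is a Schwartz function, so
$$\|\zeta(D)f_1\|_{L^{q'}}\leq C\|f_1\|_Z,\qquad\|\zeta(D)(f_2+\dv f_3)\|_{L^1_{x_1}L^2_{x'}}\leq CR^{1/2}\big(\|f_2\|_{L^2}+\|f_3\|_{L^2}\big).$$
Finally, $L^q\subset Y$ and $\|\cdot\|_{B_R}\leq CR^{1/2}\|\cdot\|_{L^\infty_{x_1}L^2_{x'}}$. This proves \eqref{G}.

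\medskip\noindent\textbf{Step 2: The approximation.} Let $v=e^{x_1}u$, normalized by $\|v\|_{B_{4R}}=1$. Take $\chi\in C_c^\infty(B_{2R})$ with $0\leq\chi\leq1$, $\chi=1$ on $B_R$ and $|\nabla^j\chi|\leq CR^{-j}$ for $j=1,2$. Put $w=\chi v$. By \eqref{ineq}, we can write $\chi Pv=f_1+f_2$ with $|f_1|\leq|V||w|$ and $|f_2|\leq\lambda|w|$. Moreover,
\begin{equation}\label{Pw}
Pw=f_1+f_2-(\Delta\chi+2\partial_1\chi)v+2\dv(v\nabla\chi).
\end{equation}

For a unit cube $Q$ meeting $B_{2R}$, let $Q^*\subset B_{4R}$ be the concentric ball of radius $n$. Apply \eqref{cacc} to the product of $\chi$ with a cutoff for $Q$. Since $\lambda\leq1$, we get
$$\|w\|_{L^s(Q)}\leq C\|w\|_{Q^*}+CR^{-1}\|v\|_{Q^*}.$$
The sequence $(\|V\|_{L^p(Q\cap B_{4R})})_Q$ has norm at most $\eps$ in $\ell^p$, and hence in $\ell^{n/2}$. As $1/q'=2/n+1/q$, H\"older's inequality gives
$$\|f_1\|_Z\leq C\eps\big(\|w\|_Y+R^{-1}\big).$$
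By \eqref{G}, \eqref{Pw} and $\lambda\leq\eps/R$,
$$\|w\|_Y\leq C\eps\|w\|_Y+CR^{-1/2}.$$
The left-hand side is finite. For small $\eps_1$ we conclude that $\|w\|_Y\leq CR^{-1/2}$, and so $\|f_1\|_Z\leq C\eps R^{-1/2}$. A second use of \eqref{G} yields
$$\|G(f_1+f_2)\|_{B_R}\leq C\eps+C\lambda R\leq C\eps.$$
The function $h=u-e^{-x_1}G(f_1+f_2)$ is harmonic in $B_R$ and has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{convex}}]
It suffices to treat real scalar $h$, and then to sum over the components. We begin with quadratic weights $\phi(x)=k\cdot x+\frac12Qx\cdot x$.

\medskip\noindent\emph{Claim.} Given $c_2,\vartheta\in(0,1]$ and $C_2>0$, there are $L$ and $k_0$ such that
\begin{equation}\label{quad}
\|e^\phi h\|_{B_1}\leq\vartheta\|e^\phi h\|_{B_L}
\end{equation}
for every harmonic $h$ in $B_L$, provided $|Q|\leq C_2$ and one of the following holds:
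\begin{itemize}
\item $|k|\geq k_0$, and $\tr_\pi Q\geq c_2$ for all planes containing $k$;
\item $\tr_\pi Q\geq c_2$ for all planes.
\end{itemize}

\noindent\textbf{Step 1: Large $k$.} Fix $L\geq4$ and assume that $k=|k|e_1$. Write $e^\phi\Delta e^{-\phi}=P_++P_-$, where
$$P_+=\Delta+|\nabla\phi|^2,\qquad P_-=-2\nabla\phi\cdot\nabla-\Delta\phi.$$
For $v\in C_c^\infty(B_L)$, integration by parts gives
\begin{equation}\label{comm}
\|(P_++P_-)v\|^2=\|P_+v\|^2+\|P_-v\|^2+4\int\big(Q\nabla v\cdot\nabla v+(Q\nabla\phi\cdot\nabla\phi)v^2\big).
\end{equation}
Suppose that $\|v\|=1$ and $\|(P_++P_-)v\|\leq|k|$. The error terms below depend on $L$ and $C_2$.

Pairing $(P_++P_-)v$ with $v$ shows that $\|\nabla v\|^2=|k|^2+O(|k|)$. Then \eqref{comm} gives $\|P_-v\|=O(|k|)$, and hence $\|\partial_1v\|=O(1)$. On $e_1^\perp$ we have $Q\geq c_2-Q_{11}$. The integral in \eqref{comm} is therefore at least $c_2|k|^2-O(|k|)$. It follows that, for $|k|\geq k_0(L)$ and every $v\in C_c^\infty(B_L)$,
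$$\|(P_++P_-)v\|\geq\sqrt{c_2}\,|k|\,\|v\|.$$

Apply this to $v=e^\phi\chi h$, where $\chi\in C_c^\infty(B_{L/2})$ equals $1$ on $B_1$ and $|\nabla\chi|+|\Delta\chi|\leq C/L$. For large $k_0$ we have $|\nabla\phi|\leq2|k|$ in $B_L$. Caccioppoli's inequality then gives $\|e^\phi\nabla h\|_{B_{L/2}}\leq C|k|\|e^\phi h\|_{B_L}$. We obtain
$$\|e^\phi h\|_{B_1}\leq C(n,c_2)L^{-1}\|e^\phi h\|_{B_L}.$$
Choose $L$ so that \eqref{quad} holds. This fixes $k_0$. Note that \eqref{quad} remains true if $L$ is increased afterwards.

\medskip\noindent\textbf{Step 2: Bounded $k$.} Suppose that no $L$ works in the second alternative with $|k|\leq k_0$. Normalize the counterexamples by $\|e^\phi h\|_{B_1}=1$ and pass to a locally uniform limit. This gives a nonzero harmonic function $h$ on $\R^n$ with $e^\phi h\in L^2(\R^n)$, where $\tr_\pi Q\geq c_2$ for all planes.

Diagonalize $Q$, with eigenvalues $Q_1\leq\dots\leq Q_n$. Then $Q_2>\max\{0,-Q_1\}$. By the mean value property, there are $0<a<b$ such that
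$$|h(x_1,x')|\leq Ce^{ax_1^2/2-b|x'|^2/2}.$$
The Fourier transform of $h$ in $x'$ solves $\partial_1^2\widehat h=|\xi'|^2\widehat h$. Therefore
$$2\cosh(t|\xi'|)\,\widehat h(x_1,\xi')=\widehat h(x_1+t,\xi')+\widehat h(x_1-t,\xi').$$
Take $t=|\xi'|/a$. For each fixed $x_1$ and each $a'\in(a,b)$, we get $|\widehat h(x_1,\xi')|\leq Ce^{-|\xi'|^2/(2a')}$.

Hardy's uncertainty principle (see \cite{FS}) states that a function bounded by $Ce^{-b|x'|^2/2}$, whose Fourier transform is bounded by $Ce^{-|\xi'|^2/(2a')}$ with $a'<b$, is zero. Thus $h=0$. This contradiction proves the Claim.

\medskip\noindent\textbf{Step 3: General weights.} Set
$$\widetilde\varphi=\varphi-c_1S|x|^2/8,\qquad X(x)=\|e^{\widetilde\varphi}h\|_{B_{S^{-1/2}}(x)},\qquad X^*=\sup_{|x|\leq7/8}X(x).$$
Fix $|x|\leq3/4$. Let $\phi(z)$ be the second-order Taylor polynomial at $z=0$ of
$$\widetilde\varphi(x+S^{-1/2}z)-\widetilde\varphi(x)-c_1|z|^2/16.$$
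For large $S$, the Claim applies to $\phi$ with $c_2=c_1/8$ and $C_2=C_1+n$. In case (ii), this uses that $|k|\geq S^{3/2}/2$ and that the directions of $k$ and $\nabla\varphi(x)$ differ by $O(1/S)$. The Taylor remainder is at most $1$ on $B_L$ when $S$ is large.

Cover $B_L$ by unit balls and sum the Gaussian factors $e^{-c_1|z|^2/16}$. From \eqref{quad} we find $X(x)\leq C(n,c_1)\vartheta X^*$, with a constant independent of $L$. Choose $\vartheta$ so that $X(x)\leq X^*/2$. The supremum $X^*$ may then be taken over $3/4\leq|x|\leq7/8$. Hence
$$\|e^{\widetilde\varphi}h\|_{B_{1/4}}\leq CS^{n/4}\|e^{\widetilde\varphi}h\|_{B_1\setminus B_{1/2}}.$$
Returning to $\varphi$, we obtain $\|e^\varphi h\|_{B_{1/4}}\leq CS^{n/4}e^{-3c_1S/128}\|e^\varphi h\|_{B_1}$. Since $3/128>1/50$, the lemma follows for large $S$.
\end{proof}

\end{document}
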